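\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsthm,amsmath,a4wide}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{remi}{Remark}
\def\a{\alpha}
\def\1{\mathbf{1}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{Three growth regimes for a fractional martingale\\ along a fractional Brownian motion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N_t=\int_0^t(t-s)^\a\Phi(B_s)\,dW_s$, where $|\a|<1/2$, $B$ is a fractional Brownian motion of index $H$, $W$ is an independent Brownian motion, and $\Phi\not\equiv0$ is bounded, continuous and square integrable. We show that the maximum of $|N|$ on $[0,T]$ has a phase transition at $\a=-(1-H)/2$. Above this value it is of order $T^{\a+(1-H)/2}$ in probability. At this value it is almost surely equivalent to $c_H\|\Phi\|_2\log T$, and we identify $c_H$. Below this value it is almost surely of order $(\log T)^{1+\a}$, and we find the exact constant when $\Phi^2$ is even and unimodal.

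\medskip
\noindent\textbf{Keywords:} fractional martingales, local time, log-correlated fields, Erd\H{o}s--R\'enyi law.\\
\textbf{AMS Subject classifications:} 60G22, 60F15, 60G70, 60J55.
\end{abstract}

\section{Introduction}
Hu, Nualart and Song \cite{hns} call $\int_0^t(t-s)^\a dM_s$ a fractional martingale when $M$ is a continuous local martingale and $|\a|<1/2$. Saussereau \cite{s} studied deviation bounds for these processes. His example of a law of large numbers is
\begin{equation}\label{N}
N_t=\int_0^t(t-s)^\a\,\Phi(B_s)\,dW_s ,
\end{equation}
where $B$ is a fractional Brownian motion of index $H$. He compares $N_T^*=\sup_{t\le T}|N_t|$ with the variation of $N$ of order $\beta=2/(1+2\a)$. Here we ask how large $N_T^*$ actually is.

We take $B$ and $W$ independent, and $\Phi$ bounded, continuous and square integrable. The noise then acts essentially near the zero set of $B$, which has dimension $\rho=1-H$. Seen from a zero of $B$, the noise received about $u$ units of time earlier contributes a variance of order $u^{2\a+\rho}$. This suggests a transition at $\a=-\rho/2$, and Theorem \ref{main} describes it for every $H\in(0,1)$.

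When $\a>-\rho/2$ there is a self-similar scaling limit. When $\a=-\rho/2$ all scales contribute equally, and $N$ behaves as a non-Gaussian log-correlated field on the zero set. We prove that $N_T^*/\log T$ then converges almost surely, to a constant that depends on $\Phi$ only through $\|\Phi\|_2$. When $\a<-\rho/2$ the variance of $N_t$ is bounded, yet the maximum is of order $(\log T)^{1+\a}$, which exceeds the Gaussian order $\sqrt{\log T}$. Such values are produced on time intervals of length of order $\log T$, as in the Erd\H{o}s--R\'enyi law \cite{er}. The theorem also shows that the law of large numbers of \cite{s} requires a restriction on $\a$ (Proposition \ref{lln}).

General maximal inequalities for Volterra integrals, such as the recent one of Pannier \cite{pan}, give bounds that are polynomial in $T$ for \eqref{N}. The closest work we know is that of Iksanov, Kabluchko, Marynych and Shevchenko \cite{ikms} on fractionally integrated inverse stable subordinators. For $H=1/2$, the conditional variance of our scaling limit is such a process. They prove a functional limit theorem for renewal shot noise above the critical exponent. At and below that exponent, they obtain finite-dimensional convergence and show that the limit has unbounded paths. Conditionally Gaussian limits of our kind appear in \cite{imm}, and for $\a=0$ in the theory of additive functionals of $B$ (see \cite{jnnp}). Our first regime is thus a routine counterpart of known results. The contribution of this paper lies in the other two, which seem to be new even for $H=1/2$.

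Section \ref{nota} contains the notations and the statements. The main theorem is proved in Section \ref{proofs}, and the Brownian constants are computed in Section \ref{brown}.

\section{Notations and main results}\label{nota}
We fix $H\in(0,1)$ and $\a\in(-\frac12,\frac12)$, and we write
$$\rho=1-H,\qquad \gamma=\a+\rho/2,\qquad b=-\a,\qquad V=\Phi^2 .$$
\begin{Hyp}\label{hyp}
The process $B$ is a fractional Brownian motion with $\E B_t^2=t^{2H}$, and $W$ is a Brownian motion independent of $B$. The function $\Phi:\mathbf R\to\mathbf R$ is bounded, continuous, square integrable and not identically zero.
\end{Hyp}
We put $M_t=\int_0^t\Phi(B_s)dW_s$ and take the continuous version of $N$. We say that $V$ is \emph{bell-shaped} if it is even and nonincreasing on $[0,\infty)$.

The occupation density of $B$ is jointly continuous \cite{gh}, and $L_t$ denotes its value at level $0$. Our constants involve two free energies, defined for $\kappa\ge0$ by
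\begin{align}
\psi(\kappa)&=\lim_{S\to\infty}\frac1S\log\E e^{\kappa\ell_S},\qquad\text{where }\ \ell_S=\int_1^{e^S}u^{-\rho}\,dL_u,\label{psi}\\
\Lambda(\kappa)&=\lim_{h\to\infty}\frac1h\log\E\exp\Big(\kappa\int_0^hV(B_u)\,du\Big).\label{Lam}
\end{align}
The first limit exists by Lemma \ref{lpsi}. The second exists for bell-shaped $V$ by Lemma \ref{lLam}.

\begin{theo}\label{main}
Under Hypothesis \ref{hyp}, the following hold as $T\to\infty$.
\begin{itemize}
\item[(i)] If $\a>-\rho/2$, then $(T^{-\gamma}N_{Tt})_{0\le t\le1}$ converges in law in $C[0,1]$ to $\|\Phi\|_2\,\Xi$. Given $B$, the process $\Xi$ is centred Gaussian with covariance $\int_0^{t\wedge t'}(t-s)^\a(t'-s)^\a dL_s$.
\item[(ii)] If $\a=-\rho/2$, then almost surely
$$\frac{N_T^*}{\log T}\longrightarrow c_H\|\Phi\|_2,\qquad c_H=\min_{\lambda>0}\frac{\rho+\psi(\lambda^2/2)}{\lambda}\in(0,\infty).$$
\item[(iii)] If $\a<-\rho/2$, then almost surely $N_T^*/(\log T)^{1+\a}$ eventually lies between two positive deterministic constants. If moreover $V$ is bell-shaped, then almost surely
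$$\frac{N_T^*}{(\log T)^{1+\a}}\longrightarrow\Big(\frac Jb\Big)^{b}\Big(\frac{\rho}{1-b}\Big)^{1-b},\qquad J=\int_0^\infty\Lambda\Big(\frac{u^{2\a}}2\Big)du\in(0,\infty).$$
\end{itemize}
\end{theo}

\begin{remi}
The formula for $c_H$ has the form of the speed of a branching random walk \cite{big}. Replacing $\ell_S$ by its mean $S/\sqrt{2\pi}$ would give the Gaussian prediction $(2\rho)^{1/2}(2\pi)^{-1/4}$. By Lemma \ref{lpsi} and Jensen's inequality, $c_H$ is strictly larger. Large deviations of the local time therefore affect the leading order. In (iii), we do not prove that a limit exists when $V$ is not bell-shaped.
\end{remi}

The constants can be computed when $B$ is a Brownian motion.
\begin{prop}\label{explicit}
For $H=1/2$ the critical index is $\a=-1/4$, and
$$c_{1/2}=2^{-3/4}\min_{r>0}\Big(r+\frac12\Big)\sqrt{\frac{\Gamma(r)}{\Gamma(r+1/2)}}\approx0.762 .$$
If $H=1/2$, $\a<-1/4$ and $\Phi=1/\cosh$, then $J=\Gamma(2-\frac1{2b})\Gamma(\frac1b-2)/\Gamma(\frac1{2b})$.
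\end{prop}

We now return to the law of large numbers. By \cite[Theorem 2.6]{hns}, the $\beta$-variation of $N$ is $\langle N\rangle_{\beta,T}=c_\a\int_0^T|\Phi(B_s)|^\beta ds$ with $c_\a>0$.
\begin{prop}\label{lln}
Assume Hypothesis \ref{hyp} and $\int|\Phi|^\beta<\infty$. Then $N_T^*/\langle N\rangle_{\beta,T}\to0$ in probability if and only if $\a<\rho/2$. When $\a>\rho/2$, this ratio tends to infinity in probability.
\end{prop}
\begin{proof}
The events $\{L_t>0\}$ increase with $t$ and have the same positive probability. Since scaling is ergodic, $L_1>0$ almost surely. By scaling and the occupation formula, $T^{-\rho}\langle N\rangle_{\beta,T}$ converges in law to a positive multiple of $L_1$. If $\gamma\le0$, we conclude by (ii) and (iii). If $\gamma>0$, then $T^{-\gamma}N_T^*$ has a limit law on $(0,\infty)$ by (i). The ratio is then $T^{\a-\rho/2}$ times a family that is tight in $(0,\infty)$.
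\end{proof}
Proposition 3 of the arXiv version of \cite{s} asserts convergence to $0$ for every $\a$, so its range has to be restricted. We use no result of \cite{s}.

\section{Proof of Theorem \ref{main}}\label{proofs}
By homogeneity we assume $\int V=1$. The positive constants $c$ and $C$ may change from line to line. Two tools come from the work of Chen, Li, Rosi\'nski and Shao \cite{clrs} on large deviations of $L_1$: superadditivity of moments, and the removal of the memory of $B$ by a Cameron--Martin shift.

We realise $B$ as the Mandelbrot--Van Ness moving average of a two-sided Brownian motion $Z$ independent of $W$. Let $\F_s$ be generated by $Z$ and $W$ up to time $s$. Then
$$B_{s+u}=g_s(u)+U^s_u,\qquad s,u\ge0,$$
where $g_s$ is $\F_s$-measurable, continuous, and smooth on $(0,\infty)$. The process $U^s$ is independent of $\F_s$ and is a copy of $U_u=k_H\int_0^u(u-r)^{H-1/2}dZ_r$, with $k_H>0$.

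Let $\|g\|_T$ be the norm of $T^{-H}g(T\,\cdot)$ in $C^2[\frac12,3]$. The law of $\|g_s-B_s\|_T$ does not depend on $(s,T)$. We fix $K\ge2$ such that each of $\|g_0\|_1$ and $\sup_{[0,1]}|B|$ exceeds $K/2$ with probability at most $1/6$, and we put
$$\G(s,T)=\{\|g_s\|_T\le K\}\in\F_s .$$

Let $p(s_1,\dots,s_n)$ be the density of $(B_{s_1},\dots,B_{s_n})$ at the origin. The measure $\E[dL_{s_1}\cdots dL_{s_n}]$ has density $p$, and $\E\prod V(B_{s_i})\le p(s_1,\dots,s_n)$. Since $(B_t-B_{t-u})_{u\le t}$ is a fractional Brownian motion,
\begin{equation}\label{rev}
p(t-u_n,\dots,t-u_1,t)=p(u_1,\dots,u_n,t).
\end{equation}

We shall use the Gaussian correlation inequality \cite{roy}: two symmetric convex sets are nonnegatively correlated under a centred Gaussian measure. It extends to positive mixtures of indicators of such sets, and to their $L^2$ limits. Expanding in series shows that $\exp\int f(s)V(B_s)ds$ is such a mixture when $f\ge0$ and $V$ is bell-shaped.

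\begin{lemme}\label{mom}
Let $\mu$ be $dL_s$, or $v(B_s)ds$ with $v\ge0$ and $\int v\le1$. For an interval $I$, disjoint intervals $I_k$ and numbers $\kappa_k\ge0$,
\begin{equation}\label{m1}
\E\mu(I)^n\le\frac{n!\,(C|I|^\rho)^n}{\Gamma(1+\rho n)},\qquad
\log\E e^{\sum\kappa_k\mu(I_k)}\le C\sum_k\big(\kappa_k|I_k|^\rho+\kappa_k^{1/\rho}|I_k|\big).
\end{equation}
For $f\ge0$ nonincreasing and $0<h<t$,
\begin{equation}\label{m2}
\log\E\exp\int_0^{t-h}f(t-s)\,\mu(ds)\le C\int_{h/2}^\infty\big(f(u)u^{-H}+f(u)^{1/\rho}\big)du .
\end{equation}
The constant $C$ depends only on $H$.
\end{lemme}
\begin{proof}
Given $\F_r$, the density of $B_s$ is at most $C(s-r)^{-H}$. For $\mu=v(B_s)ds$, iterating this bound gives the first inequality, even conditionally on $\F_{\inf I}$. The second follows by successive conditioning, because $\sum_n x^n/\Gamma(1+\rho n)\le\exp(C(x+x^{1/\rho}))$. Fatou's lemma extends both to $dL$. For \eqref{m2}, use the intervals on which $2^kh\le t-s<2^{k+1}h$.
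\end{proof}

\begin{lemme}\label{shift}
Let $\Psi:C[T,3T]\to[0,1]$ be measurable and let $0<\eta\le1$. If $g$ is deterministic and $\|g\|_T\le2K$, then
$$\E\Psi(g+U)\ge c_\eta\,\E[\Psi(B)\1_{\G(0,T)}]^{1+\eta},$$
where $c_\eta\in(0,1]$ depends only on $\eta$, $H$ and $K$.
\end{lemme}
\begin{proof}
By scaling, take $T=1$. Let $\|\tilde g\|_1\le K$. Multiply $\tilde g-g$ by a fixed smooth function equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,3]$. The product $h$ satisfies $h=I^{H+1/2}(I^{3/2-H}h'')$, where $I^r$ is the Riemann--Liouville integral. So $h$ lies in the Cameron--Martin space of $U$ on $[0,3]$, with norm at most $CK$. The Cameron--Martin formula and H\"older's inequality give
$$(\E\Psi(\tilde g+U))^{1+\eta}\le e^{CK^2/\eta}\,\E\Psi(g+U).$$
Apply this with $\tilde g=g_0$ on $\G(0,1)$.
\end{proof}

The upper bounds in (ii) and (iii) rest on the next deviation inequality. Its factor $V(B_t)$ is the reason why the constants contain $\rho$, where a union bound over all times would give $1$.

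\begin{lemme}\label{dev}
Let $\a<0$, $X_t=\int_0^t(1+t-s)^\a dM_s$ and $A_t=\int_0^t(1+t-s)^{2\a}V(B_s)ds$. For $\lambda,x>0$,
$$\P\Big(\sup_{t\le T}|X_t|\ge x\Big)\le\frac{\lambda^2}{2(\cosh\lambda x-1)}\int_0^T\E\big[V(B_t)e^{\lambda^2A_t/2}\big]dt .$$
Moreover $\sup_{t\le T}|N_t-X_t|=O(\sqrt{\log T})$ almost surely.
\end{lemme}
\begin{proof}
A nonzero, locally integrable, completely monotone kernel has a resolvent of the first kind, which is a point mass at $0$ plus a completely monotone function \cite[Chapter 5, Theorem 5.4]{gls}. For $k(u)=(1+u)^\a$ this means that $k+q*k=1$, with $q$ smooth, nonnegative and nonincreasing. Letting $u\to0$ gives $q(0+)=b$. By the stochastic Fubini theorem, $X=M-q*X$. For a continuous function $y$,
$$(q*y)'(t)=q(t)y_t+\int_0^t(y_t-y_s)|q'(t-s)|\,ds .$$
Let $\varphi(y)=\cosh\lambda y-1$. Since $\varphi$ is convex and $\varphi(0)=0$, this identity gives $\varphi'(X_t)(q*X)'(t)\ge(q*\varphi(X))'(t)$. (This step is standard for time-fractional equations, see \cite{z}.) As $q*\varphi(X)\ge0$, It\^o's formula yields
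$$\varphi(X_t)\le\int_0^t\varphi'(X_s)dM_s+\frac{\lambda^2}2\int_0^t\cosh(\lambda X_s)V(B_s)ds .$$
Stop when $|X|$ reaches $x$, take expectations, and use $\E[\cosh\lambda X_s\,|\,B]=e^{\lambda^2A_s/2}$. This proves the inequality.

The kernel $u^\a-k(u)$ is square integrable on $(0,\infty)$. Given $B$, the process $N-X$ is thus centred Gaussian with variance at most $C$, and its increments over a time $h\le1$ have variance at most $Ch^{1+2\a}$. By the Dudley and Borell inequalities, its suprema over unit intervals have uniform Gaussian tails. The Borel--Cantelli lemma gives the last assertion.
\end{proof}

For the lower bounds, write $N_t[r,s]=\int_r^s(t-u)^\a dM_u$ and define
\begin{align*}
F_T(y)&=\P\Big(\G(0,T),\ \sup_{2T\le t\le3T}N_t[T,t]\ge y\Big),\\
\mathcal E(s,T,y)&=\Big\{\sup_{s+2T\le t\le s+3T}N_t[s,t]\ge y\Big\}\in\F_{s+3T}.
\end{align*}
\begin{lemme}\label{boost}
For $0<\eta\le1$ we have
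\begin{equation}\label{restart}
\P(\mathcal E(s,T,y)\,|\,\F_s)\ge\tfrac12c_\eta F_T(y)^{1+\eta}\quad\text{on }\G(s,T).
\end{equation}
Suppose that $\gamma\le0$, $a>0$, $\nu>1/2$ and $\liminf_{T\to\infty}F_T(a(\log T)^\nu)>0$. Then $\liminf N_T^*/(\log T)^\nu\ge a$ almost surely.
\end{lemme}
\begin{proof}
Apply Lemma \ref{shift} with $g=g_s$ and
$$\Psi(w)=\P\Big(\sup_{2T\le t\le3T}\int_T^t(t-u)^\a\Phi(w_u)dW_u\ge y\Big).$$
This gives \eqref{restart}, without the factor $\frac12$, for $N_t[s+T,t]$ in place of $N_t[s,t]$. Now condition on $Z$ and on the increments of $W$ outside $[s,s+T]$. At the first maximiser $t$, the missing term $N_t[s,s+T]$ is symmetric, and \eqref{restart} follows.

Put $T_k=4^k$ and $\mathcal E_k=\mathcal E(T_k,T_k,a(\log T_k)^\nu)\in\F_{T_{k+1}}$. For large $k$ we have $\P(\mathcal E_k|\F_{T_k})\ge c\1_{\G(T_k,T_k)}$. The scaling of $Z$ is ergodic, so the events $\G(T_k,T_k)$ occur with limiting frequency $\P(\G(1,1))\ge2/3$. Also $\sum_{k<n}(\1_{\mathcal E_k}-\P(\mathcal E_k|\F_{T_k}))=o(n)$, by the strong law for martingales. Hence, for each $\eps>0$ and all large $n$, some $\mathcal E_k$ with $(1-\eps)n\le k<n$ occurs.

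It remains to control the noise before $T_k$. Integration by parts gives
$$\sup_{t\ge3T_k}|N_t[0,T_k]|\le2T_k^\a\sup_{s\le T_k}|M_s| .$$
The right side has second moment at most $CT_k^{2\gamma}\le C$. Since $\sum k^{-2\nu}<\infty$, it is $o(k^\nu)$ almost surely. Thus $N^*_{T_n}\ge a((1-\eps)\log T_n)^\nu-o(n^\nu)$, and the monotonicity of $N^*$ concludes the proof.
\end{proof}

\subsubsection*{Case (i): $\a>-\rho/2$}
For deterministic $f$ and a partition into intervals $I$, conditioning on $B$ and \eqref{m1} give
$$\Big\|\int f\,dM\Big\|_{L^{2n}}^2\le C_n\sum_I|I|^\rho\sup_If^2 .$$
Take $f(s)=(t+h-s)^\a\1_{s<t+h}-(t-s)^\a\1_{s<t}$. On $s\ge t-h$ we treat the two terms separately, with dyadic intervals accumulating at $t+h$ and at $t$. On $s<t-h$ we use $|f(s)|\le h(t-s)^{\a-1}$. As $0<\gamma<1$,
$$\|N_{t+h}-N_t\|_{L^{2n}}^2\le C_n\sum_{k\le1}(2^kh)^{2\gamma}+C_nh^2\sum_{k\ge0}(2^kh)^{2\gamma-2}\le C_nh^{2\gamma}.$$
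Kolmogorov's criterion gives tightness.

After rescaling $B$, the conditional covariance of $T^{-\gamma}N_{T\cdot}$ is that of $\Xi$ with $dL$ replaced by
\begin{equation}\label{muT}
\mu_T(ds)=T^HV(T^HB_s)\,ds .
\end{equation}
By the occupation formula, $\mu_T\to dL$ weakly on compact intervals, almost surely. When $\a<0$, the part of the covariance integral within $\eps$ of its upper limit has mean at most $C\eps^{2\gamma}$, by \eqref{m1}, both for $\mu_T$ and for $dL$. So the conditional covariances converge in probability, and the finite-dimensional laws converge. \qed

\subsubsection*{Case (ii): $\a=-\rho/2$}
Put $m_0(S)=1$ and
$$m_n(S)=\frac{\E\ell_S^n}{n!}=\int_{1<u_1<\dots<u_n<e^S}p(u_1,\dots,u_n)\prod_iu_i^{-\rho}\,du .$$
\begin{lemme}\label{lpsi}
The limit \eqref{psi} exists, is finite and convex, and equals the supremum over $S$. In particular $\psi(\kappa)\ge\kappa/\sqrt{2\pi}$. If $\kappa>0$ and $x$ is a subgradient of $\psi$ at $\kappa$, there is a sequence of pairs $(n,S)$ along which
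\begin{equation}\label{seq}
S\to\infty,\qquad n/S\to\kappa x,\qquad\kappa^nm_n(S)=e^{(\psi(\kappa)+o(1))S}.
\end{equation}
\end{lemme}
\begin{proof}
Fischer's determinant inequality gives $p(u,u')\ge p(u)p(u')$ for two groups of times $u$ and $u'$. The measure $p(u)\prod u_i^{-\rho}du$ is invariant under dilations. Hence
\begin{equation}\label{super}
m_n(S+S')\ge\sum_{k=0}^nm_k(S)m_{n-k}(S').
\end{equation}
So $\log\E e^{\kappa\ell_S}$ is superadditive. It is $O(S)$ by \eqref{m1} on dyadic intervals, and $\E\ell_S=S/\sqrt{2\pi}$. This proves the first assertions.

By \eqref{super}, $m_{jn+j'n'}(jS+j'S')\ge m_n(S)^jm_{n'}(S')^{j'}$ for positive integers $j,j'$. The closure of
$$\{(n/S,y):\ n\ge0,\ S>0,\ y\le S^{-1}\log m_n(S)\}$$
is therefore the hypograph of an upper semicontinuous concave function $\omega$. Let $\tilde\psi(\kappa)=\sup_\theta(\theta\log\kappa+\omega(\theta))$. Since $\kappa^nm_n(S)\le e^{\psi(\kappa)S}$, we have $\tilde\psi\le\psi$. For $\kappa'<\kappa$ we have $\E e^{\kappa'\ell_S}\le e^{\tilde\psi(\kappa)S}\sum_n(\kappa'/\kappa)^n$. By continuity of $\psi$, it follows that $\tilde\psi=\psi$ on $(0,\infty)$.

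Now $\kappa x$ is a subgradient of $r\mapsto\psi(e^r)$ at $\log\kappa$. Fenchel duality gives $\omega(\kappa x)+\kappa x\log\kappa=\psi(\kappa)$. This yields a sequence with the last two properties in \eqref{seq}. Replacing $(n,S)$ by a large multiple $(jn,jS)$ ensures the first.
\end{proof}

\emph{Upper bound.} Let $\kappa=\lambda^2/2$. We have $A_t\le\|V\|_\infty+\int_1^{t\vee1}u^{-\rho}V(B_{t-u})du$. Expand the exponential, use \eqref{rev}, and insert the factor $(T/t)^\rho\ge1$. This gives
$$\int_1^T\E[V(B_t)e^{\kappa A_t}]dt\le CT^\rho\sum_{n\ge0}\kappa^nm_{n+1}(\log T)\le CT^{\rho+\psi(\kappa)} .$$
By Lemma \ref{dev}, $\P(\sup_{t\le T}|X_t|\ge a\log T)\le CT^{\rho+\psi(\kappa)-\lambda a}$. When $a>c_H$, the exponent is negative for a suitable $\lambda$. The Borel--Cantelli lemma along $T=2^k$ gives $\limsup N_T^*/\log T\le c_H$.

\medskip
\emph{Lower bound.} We show that multiplying the horizon by a large fixed factor $R$ raises the maximum by almost $c_H\log R$. Fix $0<a<c_H$. For $2R+1\le s\le3R$, define
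$$G_s=\G(0,RT)\cap\G(sT,T)\cap\Big\{\inf_{2\le h\le3}N_{(s+h)T}[RT,sT]\ge a\log R\Big\}\in\F_{sT}.$$
\begin{lemme}\label{first}
There are $\delta\in(0,1)$ and arbitrarily large $R$ such that $\liminf_{T\to\infty}\P(G_s)>R^{-1+2\delta}$ for every $s\in[2R+1,3R]$.
\end{lemme}
\begin{proof}
Let $\lambda$ attain the minimum defining $c_H$, and put $\kappa=\lambda^2/2$ and $x=c_H/\lambda$. The function $l\mapsto\psi(l^2/2)-c_Hl$ is minimal at $\lambda$, so $x$ is a subgradient of $\psi$ at $\kappa$. Take $(n,S)$ as in \eqref{seq}, put $R=e^S$, and fix $0<\eps<x/2$. The terms $o(1)$ below refer to this sequence and are uniform in $s$.

\emph{Step 1: a zero preceded by a large local time.} For $v\in[s-1,s]$, let $\ell^v=\int_{v-R}^{v-1}(v-r)^{-\rho}dL_r$. Given any values of $B$ on $[1,R]$, the variance of $B_v$ lies between $cR^{2H}$ and $CR^{2H}$. By \eqref{rev}, uniformly in $k\ge0$,
\begin{equation}\label{pin}
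cR^{-H}m_k(S)\le\E\int_{s-1}^s\frac{(\ell^v)^k}{k!}\,dL_v\le CR^{-H}m_k(S).
\end{equation}
The symmetric convex event
$$\mathcal C=\G(0,R)\cap\{\|g_s-B_s\|_1\le K/2\}\cap\Big\{\sup_{s-1\le v\le s}|B_v-B_s|\le K/2\Big\}$$
has probability at least $1/2$. Approximating $dL_r$ by $(2h)^{-1}\1_{|B_r|\le h}\,dr$ shows that the integral in \eqref{pin} is an $L^2$ limit of mixtures of indicators of symmetric convex events. The correlation inequality thus gives
\begin{equation}\label{tilt}
\E\Big[\1_{\mathcal C}\int_{s-1}^s\frac{(\kappa\ell^v)^n}{n!}\,dL_v\Big]\ge R^{-H+\psi(\kappa)+o(1)} .
\end{equation}
We have $y^n/n!\le e^y\exp\{-(y-n-n\log(y/n))\}$ and $n/S\to\kappa x>0$. So the integrand is at most $R^{-c(\eps)}e^{\kappa\ell^v}$ when $|\ell^v-xS|>\eps S$, with $c(\eps)>0$. By \eqref{pin}, these $v$ contribute at most $CR^{-H+\psi(\kappa)-c(\eps)}$ to \eqref{tilt}, which is negligible. For the other $v$, the integrand is at most $R^{\kappa(x+\eps)}$.

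Let $\mathcal C'$ be the event that $\mathcal C$ occurs and that some $v\in[s-1,s]$ satisfies $B_v=0$ and $\ell^v\ge(x-\eps)S$. We have shown that
$$\E[\1_{\mathcal C'}(L_s-L_{s-1})]\ge R^{-H+\psi(\kappa)-\kappa(x+\eps)+o(1)} .$$
Every moment of $L_s-L_{s-1}$ is bounded uniformly in $s$. By H\"older's inequality, $\P(\mathcal C')$ satisfies the same lower bound. Note that $\mathcal C'\subset\G(0,R)\cap\G(s,1)$, since $|B_s|\le K/2$ on $\mathcal C'$.

Put $\Sigma=\int_R^s(s+2-r)^{-\rho}dL_r$. For all $v\in[s-1,s]$,
$$\ell^v-\Sigma\le C\int_R^s(s+2-r)^{-\rho-1}dL_r .$$
By \eqref{m2}, every exponential moment of the right side is bounded uniformly in $R$ and $s$. The probability that it exceeds $\eps S$ thus decays faster than any power of $R$. Therefore
\begin{equation}\label{thick}
\P\big(\G(0,R),\ \G(s,1),\ \Sigma\ge(x-2\eps)S\big)\ge R^{-H+\psi(\kappa)-\kappa(x+\eps)+o(1)} .
\end{equation}

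\emph{Step 2: the Gaussian integral.} Rescale $Z$ and $W$ by $T$. The first two events defining $G_s$ become $\G(0,R)$ and $\G(s,1)$, and the integral becomes
$$Y(h)=\int_R^s(s+h-r)^\a\,T^{H/2}\Phi(T^HB_r)\,dW_r .$$
For $h\in[2,3]$, the conditional variance of $Y'(h)$ is at most $\int_R^s(s+2-r)^{-\rho-2}\mu_T(dr)$, with $\mu_T$ as in \eqref{muT}. By Jensen's inequality and \eqref{m2}, every exponential moment of $\int_2^3|Y'(h)|dh$ is bounded uniformly in $R$, $s$ and $T$. So the probability that $Y$ oscillates by more than $\eps S$ on $[2,3]$ decays faster than any power of $R$, uniformly in $T$.

Given $Z$, the variable $Y(2)$ is centred Gaussian, and its variance tends almost surely to $\Sigma$ as $T\to\infty$. Requiring $Y(2)\ge(a+\eps)S$ and using \eqref{thick}, we obtain
$$\liminf_{T\to\infty}\P(G_s)\ge R^{-H+\psi(\kappa)-\kappa(x+\eps)-\frac{(a+\eps)^2}{2(x-2\eps)}+o(1)} .$$
Recall that $\rho+\psi(\kappa)=\lambda c_H$ and $x=c_H/\lambda$. At $\eps=0$, the exponent without its $o(1)$ term is
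$$-1+\frac{\lambda}{2c_H}(c_H^2-a^2)>-1 .$$
It suffices to take $\eps$ and $\delta$ small.
\end{proof}

Fix a large $R$ given by the lemma. Put $m=\lfloor(R-1)/3\rfloor$ and $s_j=2R+1+3(j-1)$ for $1\le j\le m$. There is $T_0$ such that $\P(G_{s_j})\ge R^{-1+2\delta}$ for all $j$ and all $T\ge T_0$. We claim that, for $T\ge T_0$,
\begin{equation}\label{rec}
F_T(y)\ge1/R\quad\Longrightarrow\quad F_{RT}(y+a\log R)\ge1/R .
\end{equation}
Let $\mathcal U_j=\bigcup_{i\le j}G_{s_i}\cap\mathcal E(s_iT,T,y)$. By the definitions, $F_{RT}(y+a\log R)\ge\P(\mathcal U_m)$. The event $G_{s_j}\setminus\mathcal U_{j-1}$ belongs to $\F_{s_jT}$. With $\varpi=\frac12c_\delta R^{-1-\delta}$, inequality \eqref{restart} therefore gives
$$\P(\mathcal U_m)\ge\varpi\sum_{j=1}^m\P(G_{s_j}\setminus\mathcal U_{j-1})\ge m\varpi\big(R^{-1+2\delta}-\P(\mathcal U_m)\big).$$
Since $m\varpi\le1$, we get $\P(\mathcal U_m)\ge\frac12m\varpi R^{-1+2\delta}\ge cR^{-1+\delta}$, with $c$ independent of $R$. This proves \eqref{rec} when $R$ is large.

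By symmetry, $F_T(0)\ge5/12\ge1/R$ for all $T$. Iterating \eqref{rec} from a starting point in $[T_0,RT_0)$ gives
$$F_T\big(a\log(T/(RT_0))\big)\ge1/R\qquad\text{for all }T\ge T_0 .$$
As $a<c_H$ is arbitrary, Lemma \ref{boost} yields $\liminf N_T^*/\log T\ge c_H$ almost surely. \qed

\subsubsection*{Case (iii): $\a<-\rho/2$}
Here $\rho<2b<1$. For general $V$ we define $\Lambda$ by
$$\Lambda(\kappa)=\lim_{h\to\infty}\frac1h\log z_h(\kappa),\qquad z_h(\kappa)=\sup_g\E\exp\Big(\kappa\int_0^hV(g(u)+U_u)du\Big),$$
where $g$ ranges over continuous functions. Conditioning on $\F_h$ shows that $z_{h+h'}\le z_hz_{h'}$, so the limit exists. The function $\Lambda$ is nonnegative, convex and Lipschitz. The proof of \eqref{m1} applies to $g+U$ and gives $\Lambda(\kappa)\le C\kappa^{1/\rho}$. Hence $J<\infty$.

\begin{lemme}\label{lLam}
Fix $D\ge1$ and a nonnegative $f\in L^1(0,D)$. Put $\tau=DS$ and let $S\to\infty$. Uniformly in $0\le s\le t\le s+\tau$,
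\begin{equation}\label{up}
\E\Big[\exp\int_s^tf\Big(\frac{t-r}S\Big)V(B_r)dr\,\Big|\,\F_s\Big]\le\exp\Big(S\int_0^D\Lambda(f(v))dv+o(S)\Big).
\end{equation}
If $V$ is bell-shaped, then \eqref{Lam} holds, $\Lambda\not\equiv0$, and
\begin{equation}\label{low}
\frac1S\log\E\Big[\1_{\G(0,\tau)}\exp\int_{2\tau}^{3\tau}f\Big(\frac{3\tau-r}S\Big)V(B_r)dr\Big]\longrightarrow\int_0^D\Lambda(f(v))dv .
\end{equation}
\end{lemme}
\begin{proof}
Since $V$ is bounded and $\Lambda$ is Lipschitz, approximation in $L^1$ reduces both statements to step functions $f$. Then \eqref{up} follows by conditioning at the beginning of each step.

Let $V$ be bell-shaped. By Anderson's inequality, the supremum defining $z_h$ is attained at $g=0$. Fix $r\ge0$ and $\eps\in(0,1)$. As in Lemma \ref{shift}, $g_{rh}$ coincides on $[\eps h,h]$ with an $\F_{rh}$-measurable element $w$ of the Cameron--Martin space of $U$. By scaling, we can choose it so that the law of its norm $|w|$ does not depend on $h$. For an even functional $\Psi\ge0$ and fixed $w$, the Cameron--Martin formula gives $\E\Psi(w+U)\ge e^{-|w|^2/2}\E\Psi(U)$. Consequently
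$$c_{r,\eps}\,e^{-\kappa\eps h\|V\|_\infty}z_h(\kappa)\le\E\exp\Big(\kappa\int_{rh}^{rh+h}V(B_u)du\Big)\le z_h(\kappa).$$
The middle term is thus $e^{h\Lambda(\kappa)+o(h)}$, and $r=0$ gives \eqref{Lam}.

By the correlation inequality, the expectation in \eqref{low} is at least $\P(\G(0,\tau))\ge5/6$ times the product of the expectations for the separate steps. Together with \eqref{up}, this proves \eqref{low}. Finally, the small ball bound $\P(\sup_{[0,h]}|B|\le\eps)\ge e^{-C_\eps h}$ for $h\ge1$ (see \cite{mr}) gives $\Lambda(\kappa)\ge\kappa V(\eps)-C_\eps$.
\end{proof}

From now on, $S=\log T$, $\tau=DS$ and $f_\theta(v)=\theta^2v^{-2b}/2$. Note that $\int_0^\infty\Lambda(f_\theta(v))dv=J|\theta|^{1/b}$. We split $\int_0^tf_\theta((t-s)/S)V(B_s)ds$ into $I_t+I_t'$, where $I_t$ is the part with $t-s\le\tau$. By \eqref{m2}, for every $r\ge1$,
\begin{equation}\label{far}
\sup_t\log\E e^{rI_t'}\le C_{r,\theta}\big(S^\rho+D^{1-2b/\rho}S\big).
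\end{equation}

\emph{Upper bound.} Let $\theta>0$ and $\lambda=\theta S^b$, so that $\lambda^2A_t/2\le I_t+I_t'$. Let $r,r'>1$ be conjugate exponents. For $t\ge2\tau$, put $w_s=r'f_\theta((t-s)/S)V(B_s)$ and write
$$e^{r'I_t}=1+\int_{t-\tau}^tw_s\exp\Big(\int_s^tw_u\,du\Big)ds .$$
We have $\E V(B_t)\le t^{-H}$ and $\int_{t-\tau}^t\E w_s\,ds=O(S)\,t^{-H}$. So \eqref{up} gives, uniformly in $t$,
$$\E[V(B_t)e^{r'I_t}]\le t^{-H}\,T^{J(r'\theta^2)^{1/(2b)}+o(1)} .$$
For $t\le2\tau$ this bound follows directly from \eqref{up}.

Apply H\"older's inequality for the measure $V(B_t)\,dt\,d\P$, and use \eqref{far} for the factor containing $I_t'$. Letting $D\to\infty$ and then $r\to\infty$ in the resulting exponent, we find
$$\int_0^T\E[V(B_t)e^{\lambda^2A_t/2}]dt\le T^{\rho+J\theta^{1/b}+o(1)} .$$
Lemma \ref{dev} with $x=aS^{1-b}$ and the Borel--Cantelli lemma along $T=2^k$ now give, almost surely,
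\begin{equation}\label{const}
\limsup_{T\to\infty}\frac{N_T^*}{(\log T)^{1-b}}\le\inf_{\theta>0}\frac{\rho+J\theta^{1/b}}\theta=\Big(\frac Jb\Big)^b\Big(\frac\rho{1-b}\Big)^{1-b}.
\end{equation}
The difference $N-X$ is negligible here because $1-b>1/2$.

\medskip
\emph{Lower bound.} Choose $x_0$ and a continuous bell-shaped $V_0\not\equiv0$ with $0\le V_0(\cdot-x_0)\le V$. If $V$ is bell-shaped, take $V_0=V$ and $x_0=0$. Let $\Lambda_0$ and $J_0>0$ correspond to $V_0$. Fix $0<\eps<a$, with $a$ smaller than the constant in \eqref{const} computed with $J_0$. This means that $\sup_\theta(a\theta-J_0|\theta|^{1/b})<\rho$.

We first treat a single interval of length $\tau$. Let $\zeta=\int_{2\tau}^{3\tau}(3\tau-r)^\a V_0(B_r)^{1/2}dW_r$. By \eqref{low},
$$\frac1S\log\E[e^{\theta S^b\zeta}\,|\,\G(0,\tau)]\longrightarrow\Theta_D(\theta)=|\theta|^{1/b}\int_0^{D|\theta|^{-1/b}}\Lambda_0(v^{-2b}/2)\,dv .$$
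The function $\Theta_D$ is differentiable on $\mathbf R$; at the origin it is $O(\theta^2)$. It is at least $\Lambda_0(\theta^2/2)$, which grows quadratically. It converges locally uniformly to $J_0|\theta|^{1/b}$ as $D\to\infty$. So there is $\delta>0$ such that, for large $D$, the Legendre transform of $\Theta_D$ is continuous and smaller than $\rho-3\delta$ at $a$. The G\"artner--Ellis theorem gives, for large $T$,
$$\P(\G(0,\tau),\ \zeta\ge aS^{1-b})\ge T^{-\rho+2\delta}.$$
Apply Lemma \ref{shift} at scale $\tau$, with $\eta=\delta$, $g=g_s-x_0$ and $\Psi(B)=\P(\zeta\ge aS^{1-b}\,|\,B)$. Since a centred Gaussian tail increases with the variance, for large $T$ and all $s$ we get
\begin{equation}\label{trial}
\P\big(N_{s+3\tau}[s,s+3\tau]\ge aS^{1-b}\,\big|\,\F_s\big)\ge T^{-\rho+\delta}\quad\text{on }\G(s,\tau).
\end{equation}

Next we count the intervals to which \eqref{trial} applies. For $1\le j\le m=\lfloor T/(3\tau)\rfloor$, let $s_j=2T+3(j-1)\tau$ and
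$$G_j=\G(0,T)\cap\{\|g_{s_j}-B_{s_j}\|_\tau\le K/2\}\cap\{|B_{s_j}|\le\tau^H\}\subset\G(s_j,\tau).$$
The correlation inequality gives $\P(G_j)\ge cm^{-H}$. The bound on conditional densities gives $\P(G_i\cap G_j)\le Cm^{-H}|i-j|^{-H}$ for $i\ne j$. By the Paley--Zygmund inequality, with probability at least $c$, at least $cm^\rho$ of the $G_j$ occur. By successive conditioning, the probability that this happens and that the event in \eqref{trial} fails for each of them is at most
$$(1-T^{-\rho+\delta})^{cm^\rho}\longrightarrow0 .$$

Finally we control the earlier noise. Chebyshev's inequality and \eqref{far}, with $r=1$ and $\theta=3/\eps$, give
$$\P\big(N_{s_j+3\tau}[T,s_j]<-\eps S^{1-b}\big)\le T^{-2}$$
when $D$ and then $T$ are large. The sum over $j$ tends to $0$. Hence $\liminf_TF_T((a-\eps)(\log T)^{1-b})>0$. By Lemma \ref{boost}, $\liminf N_T^*/(\log T)^{1-b}$ is almost surely at least the constant in \eqref{const} computed with $J_0$. This constant is positive, and it matches the upper bound when $V$ is bell-shaped. \qed

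\section{Proof of Proposition \ref{explicit}}\label{brown}
When $H=1/2$ we have $p(u)=\prod_i(2\pi(u_i-u_{i-1}))^{-1/2}$, with $u_0=0$. For $r>0$,
$$\int_u^\infty\frac{v^{-r-1/2}}{\sqrt{2\pi(v-u)}}\,dv=w(r)u^{-r},\qquad w(r)=\frac{\Gamma(r)}{\sqrt2\,\Gamma(r+1/2)} .$$
Integrating successively in $u_n,\dots,u_1$ gives, for $n\ge1$,
$$\int_0^\infty re^{-rS}m_n(S)\,dS=\int_{1<u_1<\dots<u_n}u_n^{-r}p(u)\prod_iu_i^{-1/2}du=\frac{w(r)^{n-1}}{r\sqrt{2\pi}} .$$
So the Laplace transform of $S\mapsto\E e^{\kappa\ell_S}$ is finite at $r$ exactly when $\kappa w(r)<1$. The function $w$ decreases continuously from $\infty$ to $0$, hence $\psi(1/w(r))=r$. Substituting $\lambda=(2/w(r))^{1/2}$ in the definition of $c_{1/2}$ gives the first formula.

By the Feynman--Kac formula, $\Lambda(\kappa)$ is the top of the spectrum of $\frac12\frac{d^2}{dx^2}+\kappa V$. Let $V=\cosh^{-2}$ and $2\kappa=\nu(\nu+1)$ with $\nu>0$. Then $\cosh^{-\nu}$ is a positive square integrable eigenfunction with eigenvalue $\nu^2/2$, so $\Lambda(\kappa)=\nu^2/2$. We substitute $u=(\nu(\nu+1))^{-1/(2b)}$ in the definition of $J$ and integrate by parts:
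$$J=\int_0^\infty\nu^{1-1/(2b)}(1+\nu)^{-1/(2b)}d\nu=\frac{\Gamma(2-\frac1{2b})\,\Gamma(\frac1b-2)}{\Gamma(\frac1{2b})} .$$
This completes the proof. \qed

\end{document}
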